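\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Emp}{\mathsf{Emp}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\mt}{\mathsf{m}}
\newcommand{\qd}{\mathsf{q}}
\newcommand{\That}{\widehat{T}}
\newcommand{\fhat}{\widehat{f}}

\title{Trimmed means and uniform mean estimation\\ via a single exponential moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oliveira and Resende showed that trimmed means estimate all the expectations in a function class at once, with optimal dependence on moments and on the level of adversarial contamination. We give a short, self-contained proof of their theorem, with the same estimator and hypotheses and with smaller constants. The proof does not invoke Talagrand's inequality, symmetrization or the contraction principle, and it needs no separate process to count large observations. It applies Markov's inequality once, to a process that is clipped asymmetrically and whose exponential moment is bounded by an elementary induction. The theorems of Oliveira and Resende on vector means and on regression are recovered as well.
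\end{abstract}

\section{Introduction}

Many statistical procedures need good estimates of a whole family of expectations $Pf$, $f\in\sF$, from one sample. Empirical averages are the usual choice. They have poor confidence bounds when tails are heavy \cite{Catoni}, and one corrupted observation is enough to ruin them. Minsker \cite{Minsker} asked how well other estimators can do, uniformly over $\sF$.

\subsection{The trimmed mean}
Let $y_{(1)}\le\dots\le y_{(n)}$ be the ordered coordinates of $y\in\R^n$. For an integer $0\le k<n/2$, set
\[
T_k(y):=\frac{1}{n-2k}\sum_{i=k+1}^{n-k}y_{(i)}.
\]
Oliveira and Resende \cite{OR} estimate each $Pf$ by applying $T_k$ to the observed values of $f$. Their main theorem bounds the largest error by the sum of three terms, which account for the complexity of $\sF$, the confidence level and the contamination. The last two terms are minimax-optimal.

Their proof controls two empirical processes. One counts the observations at which $|f-Pf|$ exceeds a threshold, and the other averages $f-Pf$ after truncation at that threshold. Each is treated by symmetrization, Ledoux--Talagrand contraction \cite{LT} and Bousquet's form of Talagrand's inequality \cite{Bousquet,Talagrand}. The two estimates are merged into a ``master theorem'', which a further lemma converts into moment bounds.

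\subsection{This work}
We prove the same theorem from two observations.

The first is that \emph{one process is enough}. Let $\psi$ clip its argument to the asymmetric interval $[-1,7]$. Then $\psi(u)+\psi(-u)$ is nonnegative, and it equals $6$ when $|u|\ge7$. Upper bounds on $\sum_i\psi(y_i)$ and $\sum_i\psi(-y_i)$ therefore control both the truncated averages and the number of large coordinates of $y$. This is all that the trimmed mean requires (Lemma \ref{lem:trim}).

The second is that \emph{this process can be bounded directly}. Its exponential moment can be compared, one observation at a time, with the expected supremum of the unclipped process (Lemma \ref{lem:exp}). The comparison uses only the mean value theorem and Jensen's inequality. It does the work of symmetrization, contraction and Talagrand's inequality together.

\subsection{More background}
The comparison of trimming with truncation, based on a count of large values, goes back to Lugosi and Mendelson \cite{LM} and was developed for general classes in \cite{OR}. Lemma \ref{lem:trim} is a variant of it in which the count is obtained for free. For a single function, Oliveira, Orenstein and Rico \cite{OOR} have a different argument, which conditions on two order statistics. For general classes, we know of no earlier proof besides the one in \cite{OR}. Bartl, Lugosi, Oliveira and Rico \cite{BLOR} quote the theorem from there. The recent work on tensors by Oliveira, Rico and Thompson \cite{ORT} again uses a counting process, a truncated process and Bousquet's inequality.

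Lemma \ref{lem:exp} combines several known ideas. Exponential moments of influence functions are the basis of Catoni's method \cite{Catoni}. Replacing one coordinate at a time, while the others act as offsets, is how the contraction principle is proved \cite{LT}. Tensorizing a one-coordinate exponential inequality by convexity is the method of Talagrand \cite{Talagrand} and Maurey \cite{Maurey}; Samson \cite{Samson} applied the infimum-convolution form of this method to suprema of sums. For Gaussian processes, Vitale \cite{Vitale} bounds the exponential moment of an offset supremum by an expected supremum. We have not seen the one-coordinate inequality of Lemma \ref{lem:exp} elsewhere.

\subsection{Organization}
Section \ref{sec:notation} fixes notation. Section \ref{sec:uniform} states the main theorem, and Sections \ref{sec:vector} and \ref{sec:regression} state its companions on vector means and regression. Section \ref{sec:proofs} contains the entire proof of the main theorem. The appendix is needed only for regression.

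\section{Notation and terminology}\label{sec:notation}

\subsection{Samples and contamination}
Throughout, $X_1,\dots,X_n$ are i.i.d.\ with law $P$ on a measurable space $\bX$, and $Pf:=\int f\,dP$. Fix $\eps\in[0,1/2)$. We observe random elements $X_1^\eps,\dots,X_n^\eps$, about which we assume only that $X_i^\eps\ne X_i$ for at most $\lfloor\eps n\rfloor$ indices. The estimator of $Pf$ is
\[
\That_k(f):=T_k\big(f(X_1^\eps),\dots,f(X_n^\eps)\big).
\]
The map $T_k$ is continuous and nondecreasing in each coordinate. Also, $\That_k(af+c)=a\That_k(f)+c$ for all $a,c\in\R$.

\subsection{Function classes and their parameters}
As in \cite{OR}, a class $\sF\subset L^p(P)$ is called \emph{$p$-compatible} with $P$ if it has a countable subclass $\sD$ such that each $f\in\sF$ is a limit, both pointwise and in $L^p(P)$, of a sequence from $\sD$. Write
\[
\Emp_n(\sF):=\Ex\sup_{f\in\sF}\Big|\frac1n\sum_{i=1}^nf(X_i)-Pf\Big|,
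\qquad
\nu_p:=\sup_{f\in\sF}\|f-Pf\|_{L^p(P)}.
\]
The moments $\nu_p$ may be infinite. They enter the bounds through
\[
V(u):=\inf_{1\le q\le2}\nu_q\,u^{1-1/q},\qquad W(u):=\inf_{p\ge1}\nu_p\,u^{1-1/p}.
\]
Both functions are nondecreasing, and $W(2u)\le V(2u)\le2V(u)$. Hence, for $s,t>0$,
\begin{equation}\label{eq:VW}
t\le 2s\vee\eps n\quad\Longrightarrow\quad W(t/n)\le2V(s/n)+W(\eps).
\end{equation}

\section{Uniform mean estimation}\label{sec:uniform}

Here is the theorem that we reprove.

\begin{theorem}[{\cite[Theorem 3.1]{OR}}; proof in \S\ref{sub:main}]\label{thm:main}
Let $\sF$ be $1$-compatible with $P$, with $\Emp_n(\sF)<\infty$. Let $\alpha\in(0,1)$ and suppose that
\[
k:=\lfloor\eps n\rfloor+\Big(\Big\lceil\ln\frac2\alpha\Big\rceil\vee\Big\lceil\frac{(\frac12-\eps)\wedge\eps}{2}\,n\Big\rceil\Big)<\frac n2 .
\]
Put $C_\eps:=384\big(1+\frac{\eps}{\eps\wedge(1/2-\eps)}\big)$. Then, with probability at least $1-\alpha$,
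\begin{equation}\label{eq:main}
\sup_{f\in\sF}|\That_k(f)-Pf|\le C_\eps\Big(8\,\Emp_n(\sF)+V\Big(\frac{\ln(3/\alpha)}{n}\Big)+W(\eps)\Big).
\end{equation}
\end{theorem}

When $\eps=0$, one may take $C_0=384$. Our argument gives the following more general statement, in which the trimming level is free.

\begin{theorem}[Proof in \S\ref{sub:main}]\label{thm:general}
Let $\sF$ be $1$-compatible with $P$. Let $t\ge1$ be an integer such that $k:=\lfloor\eps n\rfloor+t<n/2$, and let $0<s\le t$. Then, with probability at least $1-e^{-s}$,
\[
\sup_{f\in\sF}|\That_k(f)-Pf|\le\frac{16k}{t}\Big(34\,\Emp_n(\sF)+9V(s/n)+W(t/n)\Big).
\]
\end{theorem}

\section{Vector mean estimation}\label{sec:vector}

Let $\bX$ be a separable reflexive Banach space, and let $P$ have mean $\mu$ and satisfy $P\|\cdot\|<\infty$. Take $\sF$ to be the dual unit ball, so that $\Emp_n(\sF)=\Ex\|\frac1n\sum_iX_i-\mu\|$.

\begin{theorem}[{\cite[Theorem 4.1]{OR}}]
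Let $k$ be as in Theorem \ref{thm:main}, and let $\widehat\mu$ minimize $J(z):=\sup_{f\in\sF}|\That_k(f)-f(z)|$ over $z\in\bX$. On an event of probability at least $1-\alpha$, the error $\|\widehat\mu-\mu\|$ is at most twice the right side of \eqref{eq:main}.
\end{theorem}

The deduction is that of \cite{OR}. The class $\sF$ is compact and metrizable in the weak-$*$ topology, so it is $1$-compatible by dominated convergence. Now $\|\widehat\mu-\mu\|\le J(\widehat\mu)+J(\mu)\le2J(\mu)$, and Theorem \ref{thm:main} bounds $J(\mu)$.

\section{Regression with quadratic loss}\label{sec:regression}

In this section and in the appendix, the observations are pairs $(X_i,Y_i)$ with law $P$ on $\bX\times\R$, and $\Ex Y_1^2<\infty$. The class $\sF$ consists of functions on $\bX$. It is convex, closed in $L^2$ and $2$-compatible with the law of $X_1$. Let $\ell_f(x,y):=(f(x)-y)^2$, and let $f^\star$ minimize $P\ell_f$ over $\sF$. With $h_f:=f-f^\star$ and $\xi(x,y):=y-f^\star(x)$, we have
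\begin{equation}\label{eq:decomp}
\ell_f-\ell_{f^\star}=h_f^2-2\xi h_f,\qquad P(\xi h_f)\le0\qquad(f\in\sF),
\end{equation}
where the inequality is the first-order condition at $f^\star$.

The parameters used in \cite{OR} are as follows. With suprema over those $f$ for which $\|h_f\|_2>0$, put
\[
\theta:=\sup_f\frac{\|h_f\|_2}{\|h_f\|_1},\qquad
\kappa_p:=\sup_f\frac{\|\xi h_f-P(\xi h_f)\|_p}{\|h_f\|_2}.
\]
Let $\Rad_n(\sG):=\Ex\sup_{g\in\sG}|\frac1n\sum_i\sigma_ig(X_i,Y_i)|$, where the $\sigma_i$ are i.i.d.\ uniform signs independent of the data. The local classes and their critical radii are
\begin{align*}
\sF_\qd(r)&:=\{h_f:\|h_f\|_2=r\},\qquad \sF_\mt(r):=\{\xi h_f-P(\xi h_f):\|h_f\|_2\le r\},\\
r_\qd&:=\inf\{r>0:\sF_\qd(r)\ne\emptyset,\ \Rad_n(\sF_\qd(r))\le r/(32\theta)\},\\
r_\mt&:=\inf\{r>0:\Rad_n(\sF_\mt(r))\le r^2/(448\theta^2)\}.
\end{align*}

\begin{theorem}[{\cite[Theorem 5.1]{OR}}; proof in Appendix \ref{app:regression}]\label{thm:regression}
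Let $\alpha\in(0,1)$, $s:=\ln(3/\alpha)$ and $k:=\lfloor\eps n\rfloor+\lceil s\vee(\eps n/2)\rceil$. Assume that $(k+s/2)/n\le1/(96\theta^2)$. Let $\fhat$ minimize $\sup_{g\in\sF}\That_k(\ell_f-\ell_g)$ over $f\in\sF$. Put $K:=49152$ and
\[
\Phi:=K(r_\qd\vee16r_\mt)+K\theta^2\Big(\inf_{1\le q\le2}\kappa_q\,(s/n)^{1-1/q}+\inf_{p\ge1}\kappa_p\,\eps^{1-1/p}\Big).
\]
Then, on an event of probability at least $1-\alpha$,
\[
\|\fhat-f^\star\|_2\le\Phi\qquad\text{and}\qquad P\ell_{\fhat}-P\ell_{f^\star}\le\Big(1+\frac1{16\theta^2}\Big)\Phi^2.
\]
\end{theorem}

In \cite{OR}, this result rests on the master theorem, which treats linear combinations of several classes. We neither use nor reprove that intermediate statement.

\section{Proofs}\label{sec:proofs}

\subsection{An exponential moment for clipped processes}

\begin{lemma}[Exponential lemma]\label{lem:exp}
Let $\sG$ be a countable class of integrable functions with $Pg=0$ for all $g\in\sG$. Let $\psi:\R\to\R$ be bounded, nondecreasing and $1$-Lipschitz, with $\psi\le b$ for some $b\ge0$. For any $\lambda,s>0$, with probability at least $1-e^{-s}$,
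\begin{equation}\label{eq:exp}
\sup_{g\in\sG}\sum_{i=1}^n\psi(g(X_i))\le e^{\lambda b}\,\Ex\sup_{g\in\sG}\sum_{i=1}^ng(X_i)+\frac n\lambda\sup_{g\in\sG}P\big(e^{\lambda\psi(g)}-1\big)+\frac s\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $c:=\sup_gP(e^{\lambda\psi(g)}-1)$ and $L:=\lambda e^{\lambda b}$. We claim that, for finite $\sG$ and arbitrary real offsets $(a_g)_{g\in\sG}$,
\begin{equation}\label{eq:offset}
\ln\Ex\exp\max_g\Big(a_g+\lambda\sum_{i=1}^n\psi(g(X_i))\Big)\le nc+\Ex\max_g\Big(a_g+L\sum_{i=1}^ng(X_i)\Big).
\end{equation}
The lemma follows on taking $a_g=0$, passing to countable $\sG$ by monotone convergence, and applying Markov's inequality.

\smallskip
\noindent\textbf{One observation.} Adding a constant to all the offsets changes both sides equally. So assume that $a_g\le0$ for all $g$, and that $a_h=0$ for some $h\in\sG$. Then
\[
D(x):=\max_g\big(a_g+Lg(x)\big)-Lh(x)\ge0 .
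\]
Fix $x$ and $g$, and write $u:=a_g+\lambda\psi(g(x))$ and $v:=\lambda\psi(h(x))$. Both numbers are at most $\lambda b$. If $u>v$, then $g(x)>h(x)$, because $a_g\le0$ and $\psi$ is nondecreasing. In this case
\[
e^u-e^v\le e^{\lambda b}(u-v)\le e^{\lambda b}a_g+L\big(g(x)-h(x)\big)\le D(x),
\]
where the last step uses $e^{\lambda b}a_g\le a_g$. If $u\le v$, the bound $e^u-e^v\le D(x)$ is trivial. Maximizing over $g$ and integrating over $x$, we get
\[
\Ex\exp\max_g\big(a_g+\lambda\psi(g(X_1))\big)\le Pe^{\lambda\psi(h)}+PD\le1+c+PD\le e^{c+PD}.
\]
Since $Ph=0$, this is \eqref{eq:offset} for $n=1$.

\smallskip
\noindent\textbf{Induction.} Let $\Ex'$ integrate over $X_1,\dots,X_{n-1}$, and let $\Ex_n$ integrate over $X_n$. Set
\[
G:=\max_g\Big(a_g+\lambda\sum_{i<n}\psi(g(X_i))+Lg(X_n)\Big),\qquad\Lambda:=\ln\Ex'e^{G}.
\]
Both are integrable, as $\sG$ is finite and $\psi$ is bounded. Apply the case $n=1$ to $X_n$, with the other observations fixed. It shows that the left side of \eqref{eq:offset} is at most $c+\ln\Ex'e^{\Ex_nG}$. By Jensen's inequality,
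\[
\Ex'e^{\Ex_n(G-\Lambda)}\le\Ex_n\Ex'e^{G-\Lambda}=1,\qquad\text{that is,}\qquad\ln\Ex'e^{\Ex_nG}\le\Ex_n\Lambda .
\]
Finally, the induction hypothesis with offsets $a_g+Lg(X_n)$ gives
\[
\Lambda\le(n-1)c+\Ex'\max_g\Big(a_g+L\sum_{i=1}^ng(X_i)\Big).
\]
These three bounds prove \eqref{eq:offset}.
\end{proof}

\subsection{Trimming and asymmetric clipping}

For the rest of this section, $\psi(u):=\max\{-1,\min\{u,7\}\}$.

\begin{lemma}[Trimming lemma]\label{lem:trim}
Let $m,t\ge0$ be integers with $k:=m+t<n/2$, and let $y,z\in\R^n$ differ in at most $m$ coordinates. If $\sum_i\psi(y_i)\le3t$ and $\sum_i\psi(-y_i)\le3t$, then $|T_k(z)|\le16k/n$.
\end{lemma}

\begin{proof}
We have $\psi(u)+\psi(-u)\ge6\cdot\mathbf 1\{|u|\ge7\}$. Adding the two hypotheses shows that $|y_i|\ge7$ for at most $t$ indices, so $|z_i|\ge7$ for at most $k$ indices. Thus $T:=T_k(z)\le z_{(n-k)}<7$, and
\[
\psi(z_{(i)})\ge
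\begin{cases}
T-8,& i\le k,\\
z_{(i)},& k<i\le n-k,\\
T,& i>n-k.
\end{cases}
\]
Sum over $i$. Since the range of $\psi$ has length $8$,
\[
nT-8k\le\sum_i\psi(z_i)\le\sum_i\psi(y_i)+8m\le3t+8m\le8k .
\]
Hence $T\le16k/n$. The same argument applies to $-y$ and $-z$.
\end{proof}

\subsection{Bounds for uniform mean estimation}\label{sub:main}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By compatibility and the continuity of $T_k$, we may assume that $\sF$ is countable. We may also assume that $r_0:=34\,\Emp_n(\sF)+9V(s/n)+W(t/n)$ is finite. Fix $r>r_0$, and choose $q\in[1,2]$ and $p\ge1$ such that
\[
34\,\Emp_n(\sF)+9v+w\le r,\qquad\text{where } v:=\nu_q(s/n)^{1-1/q},\quad w:=\nu_p(t/n)^{1-1/p}.
\]
Apply Lemma \ref{lem:exp} with
\[
\sG:=\Big\{\pm\frac{t}{nr}(f-Pf):f\in\sF\Big\},\qquad b:=7,\qquad\lambda:=\frac{s}{2t}\le\frac12 .
\]
Since $e^{7/2}<34$, the first term on the right of \eqref{eq:exp} is at most $34\,t\,\Emp_n(\sF)/r$. The third term equals $2t$.

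For the second term, the exponential series gives
\[
e^z-1-z\le\big(e^{7/2}-\tfrac92\big)\,|2z/7|^q\le9|z|^q\qquad(|z|\le7/2).
\]
Take $z=\lambda\psi(u)$. As $\psi(u)\le u+|u|^p$ and $|\psi(u)|\le|u|$, we obtain
\[
e^{\lambda\psi(u)}-1\le\lambda u+\lambda|u|^p+9|\lambda u|^q\qquad(u\in\R).
\]
Therefore, for $g\in\sG$, using $Pg=0$ and then $v,w\le r$,
\[
\frac n\lambda P\big(e^{\lambda\psi(g)}-1\big)
\le n\Big(\frac{t\nu_p}{nr}\Big)^p+\frac{18tn}{s}\Big(\frac{s\nu_q}{2nr}\Big)^q
=t\Big(\frac wr\Big)^p+18t\Big(\frac v{2r}\Big)^q\le\frac{t(w+9v)}{r}.
\]

The three terms add up to at most $3t$. So, with probability at least $1-e^{-s}$, we have $\sum_i\psi(g(X_i))\le3t$ for all $g\in\sG$. On this event, since $\sG=-\sG$, Lemma \ref{lem:trim} applies to $y_i=g(X_i)$ and $z_i=g(X_i^\eps)$, with $m=\lfloor\eps n\rfloor$. It gives $|\That_k(g)|\le16k/n$ for all $g\in\sG$. Equivalently, $|\That_k(f)-Pf|\le16kr/t$ for all $f\in\sF$. Now let $r\downarrow r_0$.
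\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $s:=\ln(2/\alpha)$, $\bar\eps:=\frac12\big((\frac12-\eps)\wedge\eps\big)$ and $t:=\lceil s\vee\bar\eps n\rceil$, so that $k=\lfloor\eps n\rfloor+t$. Since $s>1/2$, we have $t\le2(s\vee\bar\eps n)\le2s\vee\eps n$, and \eqref{eq:VW} applies. Moreover $k/t\le C_\eps/192$: indeed $k/t\le1+\eps/\bar\eps$ if $\eps>0$, and $k=t$ if $\eps=0$. By Theorem \ref{thm:general}, with probability at least $1-\alpha/2$,
\[
\sup_{f\in\sF}|\That_k(f)-Pf|\le\frac{C_\eps}{12}\Big(34\,\Emp_n(\sF)+11V(s/n)+W(\eps)\Big).
\]
This implies \eqref{eq:main}.
\end{proof}

\begin{remark}
Suppose that the functions in Lemma \ref{lem:exp} satisfy $|g|\le b$, and clip to $[-b,b]$. For $\lambda\le1/b$, the right side of \eqref{eq:exp} is then at most
\[
e^{\lambda b}\,\Ex\sup_g\sum_ig(X_i)+\lambda n\sup_gPg^2+\frac s\lambda .
\]
This is a Bernstein-type form of Talagrand's inequality, with a factor in front of the expectation. It explains why that inequality did not have to be cited.
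\end{remark}

\appendix
\section{Bounds for regression}\label{app:regression}

We use one standard fact, the symmetrization inequality $\Emp_n(\sG)\le2\Rad_n(\sG)$ for $1$-compatible $\sG$ \cite[Lemma 11.4]{BLM}. It is needed because $r_\mt$ is defined through $\Rad_n$. We also use the deterministic bound
\begin{equation}\label{eq:add}
T_k(y+u)\ge T_k(y)+\frac1n\Big(\sum_iu_i-2kB\Big)\qquad(y\in\R^n,\ u\in[0,B]^n).
\end{equation}
To see it, note that the differences $(y+u)_{(i)}-y_{(i)}$ lie in $[0,B]$ and add up to $\sum_iu_i$. The sum of the middle $n-2k$ of them is thus nonnegative and at least $\sum_iu_i-2kB$.

\begin{proof}[Proof of Theorem \ref{thm:regression}]
We may assume that $\Phi<\infty$. Then some $h_f$ is nonzero in $L^2$, so $\theta\ge1$ and $k<n/2$. Fix $r>\Phi$ and put $\gamma:=r^2/(32\theta^2)$. We find an event $E_r$, of probability at least $1-\alpha$, on which the conclusions hold with $r$ in place of $\Phi$. The event $\limsup_jE_{\Phi+1/j}$ then proves the theorem. Below, $\sD$ is the countable subclass given by $2$-compatibility.

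\medskip
\noindent\textbf{First step: the multiplier term.}
The class $\sF_\mt(r)$ is $1$-compatible. To check this, shrink each $h_f$, $f\in\sD$, radially into the ball of radius $r$ and use Cauchy--Schwarz. Choose $\rho\le r/(16K)$ with $\Rad_n(\sF_\mt(\rho))\le\rho^2/(448\theta^2)$. Convexity gives $\sF_\mt(r)\subset(r/\rho)\sF_\mt(\rho)$, so
\[
34\,\Emp_n(\sF_\mt(r))\le\frac{68\,r\rho}{448\theta^2}\le\frac{r^2}{K\theta^2}.
\]
For this class $\nu_p\le r\kappa_p$, and hence $V(s/n)+W(\eps)\le r^2/(K\theta^2)$. Apply Theorem \ref{thm:general} and \eqref{eq:VW} with $t=\lceil s\vee(\eps n/2)\rceil$, for which $k\le3t$. With probability at least $1-\alpha/3$,
\begin{equation}\label{eq:mult}
|\That_k(\xi h_f)-P(\xi h_f)|\le\frac{48\cdot12\,r^2}{K\theta^2}\le\frac\gamma2\qquad\text{whenever }\|h_f\|_2\le r.
\end{equation}

\medskip
\noindent\textbf{Second step: the quadratic term.}
Let $\sH:=\{h_f/\|h_f\|_2:\|h_f\|_2>r\}$. We claim that, with probability at least $1-\alpha/3$,
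\begin{equation}\label{eq:quad}
\frac1n\sum_i\big(|h(X_i)|\wedge2\theta\big)\ge\frac9{16\theta}\qquad\text{for all }h\in\sH.
\end{equation}
We may assume that $\sH$ is nonempty and, by approximation, restrict to $f\in\sD$. Convexity gives $\sH\subset\sF_\qd(\rho')/\rho'$ for every $0<\rho'\le r$. As $r>r_\qd$, it follows that $\Rad_n(\sH)\le1/(32\theta)$.

Apply Lemma \ref{lem:exp} to the sample $(X_i,\sigma_i)$ and the centered functions $g(x,\sigma)=\pm\sigma h(x)$. This time take $\psi(u):=\max\{-2\theta,\min\{u,0\}\}$, $b:=0$ and $\lambda:=1/(6\theta)$. Then
\[
-\psi(u)-\psi(-u)=|u|\wedge2\theta\ge|u|-\frac{u^2}{8\theta}.
\]
Since $g$ has a symmetric law, $\|h\|_2=1$ and $\|h\|_1\ge1/\theta$, we get $\Ex\psi(g)\le-7/(16\theta)$ and $\Ex\psi(g)^2\le1/2$. Also $s/n\le1/(144\theta^2)$, because $k\ge s$. Using $e^z-1\le z+z^2/2$ for $z\le0$, the lemma yields
\[
\sup_g\frac1n\sum_i\psi(g(X_i,\sigma_i))\le\frac1{32\theta}-\frac7{16\theta}+\frac\lambda4+\frac s{n\lambda}\le-\frac{31}{96\theta}\le-\frac9{32\theta}.
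\]
Adding the bounds for $g$ and $-g$ proves \eqref{eq:quad}.

\medskip
\noindent\textbf{Final step: localization.}
This step follows the scheme of \cite{LL,OR}. Let $E_r$ be the event on which \eqref{eq:mult} and \eqref{eq:quad} hold, and write $\Delta(f):=\That_k(\ell_f-\ell_{f^\star})$. By \eqref{eq:decomp} and \eqref{eq:mult},
\begin{equation}\label{eq:near}
\Delta(f)\ge\That_k(-2\xi h_f)\ge-2P(\xi h_f)-\gamma\ge-\gamma\qquad\text{whenever }\|h_f\|_2\le r.
\end{equation}
Any other $f$ has $h_f=\beta rh$ with $\beta>1$ and $h\in\sH$. Then
\[
\frac{\ell_f-\ell_{f^\star}}\beta\ge r^2h^2-2r\xi h\ge\frac{r^2}\theta\big(|h|\wedge2\theta\big)-\frac{r^2}{4\theta^2}-2r\xi h .
\]
Since $f^\star+rh\in\sF$, \eqref{eq:near} gives $\That_k(-2r\xi h)\ge-\gamma$. Contamination lowers the average in \eqref{eq:quad} by at most $2\theta k/n$. So \eqref{eq:add} and $k/n\le1/(96\theta^2)$ give
\[
\frac{\Delta(f)}\beta\ge-\gamma+\frac{r^2}\theta\Big(\frac9{16\theta}-\frac{6\theta k}n\Big)-\frac{r^2}{4\theta^2}\ge7\gamma\qquad\text{whenever }\|h_f\|_2>r.
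\]
In particular, $\Delta\ge-\gamma$ on all of $\sF$. By the definition of $\fhat$,
\[
\Delta(\fhat)\le\sup_{g\in\sF}\That_k(\ell_{\fhat}-\ell_g)\le\sup_{g\in\sF}\That_k(\ell_{f^\star}-\ell_g)\le\gamma .
\]
This forces $\|h_{\fhat}\|_2\le r$. Now \eqref{eq:near} gives $-2P(\xi h_{\fhat})\le2\gamma$, and \eqref{eq:decomp} gives
\[
P\ell_{\fhat}-P\ell_{f^\star}\le r^2+2\gamma=\Big(1+\frac1{16\theta^2}\Big)r^2. \qedhere
\]
\end{proof}

\end{document}
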